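\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[numbers]{natbib}
\usepackage[toc,page]{appendix}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\qedwhite}{\hfill\ensuremath{\Box}}
\newcommand{\IV}{\mathrm{IV}}

\title{Adjusting for treatment crossover\\ when past treatment keeps acting:\\ sharp bounds and the bias of\\ instrumental variable analyses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

Instrumental variable analyses under structural nested cumulative survival time models have been proposed as a way to correct for treatment crossover without extrapolating. They assume that a patient who crosses over at once acquires the hazard of someone who was always on experimental treatment. We ask what they estimate when time spent on control leaves a lasting disadvantage, of unknown size and duration. Keeping the assumption of no-current treatment value interaction, and allowing unmeasured confounding, we derive an upper bound on the hypothetical survival risk ratio that needs no sensitivity parameter. It is sharp whenever the observed hazards increase with the time at which experimental treatment was started. The instrumental variable functional then either equals this bound or exceeds it: it is the largest effect that the data allow, or an effect that they rule out. The second case occurs as soon as the fitted hazard difference exceeds the death hazard of patients who are still on control. We also give an exact bias formula, and show that the bias can change direction when the hazards are not ordered.

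\noindent\emph{Keywords}: Carry-over, Hypothetical estimand, Instrumental variable, Partial identification, Treatment switching

\section{Introduction}

Control patients in oncology trials are often offered the experimental treatment once their disease progresses. The ICH E9(R1) addendum \cite{ich} then allows for a hypothetical estimand, which compares the treatments as if this offer had not been made. Michiels et al.\ \cite{michiels} studied this estimand in the HELIOS trial, where 63\% of control patients crossed over. They explained that weighting and imputation must extrapolate in such a trial, since hardly anyone remains on control after progression. They proposed instead to use randomization as an instrumental variable (IV) in the structural nested cumulative survival time model (SNCSTM) of Ying and Tchetgen Tchetgen \cite{ying}, for which they developed a doubly robust one-step estimator.

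In that model a dose affects the hazard only until the next visit. A patient who progressed on placebo, and crosses over for that reason, is therefore assigned the future hazard that he or she would have had with experimental treatment from the start. This is hard to defend for a drug that works by postponing progression. We call any remaining difference in hazard \emph{carry-over}.

Existing IV methods for survival outcomes typically fix the form of carry-over in advance. Rank preserving structural failure time models \cite{rt} do so by rescaling time. Seaman et al.\ \cite{seaman} allow lagged effects in SNCSTMs, but assume no unmeasured confounding. Ying and Tchetgen Tchetgen mention such effects, but base their estimator on short-lived ones, as do the extensions to open-label trials \cite{ying2} and to competing risks \cite{li}. Related restrictions appear in the principal stratum approaches of Bond and White \cite{bond} and Wang et al.\ \cite{wang}.

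Bounds offer an alternative. For repeatedly measured outcomes, Ferman and Tecchio \cite{ferman} showed that per-period IV estimands can weight dynamic effects negatively, and bounded the effects in compliers. Tamano \cite{tamano} obtained sharp bounds on the mean outcome without rescue medication. These bounds do not need effect homogeneity, but their two-sided versions rest on the range of the outcome or on limits for the effects chosen by the analyst.

In this paper we keep the homogeneity assumption on which the hypothetical estimand in \cite{michiels,ying} relies, and restrict only the sign of carry-over. To our knowledge this model has not been studied. Our main result is that its sharp upper bound is found by writing the SNCSTM as a recursion for counterfactual hazards and replacing negative hazards by zero (Theorem \ref{th:bounds}). Sharpness holds under a condition on the observed hazards alone, and a version of the bound is valid without that condition. We also determine when a beneficial effect without carry-over is compatible with the data (Theorem \ref{th:compat}), compute the bias of the IV functional (Theorem \ref{th:bias}), and sign the bias of the one-step estimator (Theorem \ref{th:onestep}). Formal statements and proofs are in the appendices.

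\section{Estimands}

Let $\tau$ be the end of follow-up. For $a\in[0,\tau]$, let $T_a$ be the survival time if control treatment is taken before time $a$ and experimental treatment from then on. Write $\Sigma(a,t)=P(T_a>t)$, and let $\Sigma_E(t)=\Sigma(0,t)$ and $\Sigma_C(t)=\Sigma(\tau,t)$ be the survival curves under sustained experimental and sustained control treatment. Let $\Sigma_P(t)$ be the survival curve of the control arm, crossover included. The hypothetical and the treatment policy risk ratio are
\[
\theta(t)=\frac{\Sigma_E(t)}{\Sigma_C(t)}\qquad\text{and}\qquad \theta_P(t)=\frac{\Sigma_E(t)}{\Sigma_P(t)} .
\]
Values above 1 favor the experimental treatment. Randomization identifies $\theta_P$, and our interest lies in $\theta$.

\section{Instrumental variable bounds}

\subsection{Notation}

Let $Z=1$ indicate the control arm and $Z=0$ the experimental arm. Only control patients can cross over. Let $S>0$ be the crossover time under assignment to control, with $S=\tau$ for patients who die first or do not cross over before $\tau$. The survival time is $T_0$ if $Z=0$ and $T_S$ if $Z=1$. Censoring is taken to be independent of all other variables, with a positive probability of follow-up until $\tau$. The observed data then determine four hazards:
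\begin{itemize}
\item $\lambda_E(t)$, of death in the experimental arm;
\item $\alpha(t)$, of crossover among patients still on control;
\item $\mu(t)$, of death among patients still on control;
\item $h(s,t)$, of death at time $t$ among patients who crossed over at time $s\le t$.
\end{itemize}
We suppose that these are continuous, on $[0,\tau]$ or on $\Delta=\{(s,t):0\le s\le t\le\tau\}$, and that $\alpha>0$. Thus we work with the continuous-time version of the visit schedule in \cite{michiels}. Put
\[
U(t)=\exp\Big\{-\int_0^t(\alpha+\mu)(u)\,du\Big\},\qquad F(s,t)=\exp\Big\{-\int_s^t h(s,u)\,du\Big\}.
\]
Then $U(t)$ is the probability of being alive and on control, $S$ has density $\alpha U$ on $(0,\tau)$, and $\Sigma_P(t)=U(t)+\int_0^t\alpha(s)U(s)F(s,t)\,ds$. Baseline covariates are omitted; the bounds can be applied within their levels.

\subsection{Model}

By a \emph{model} we mean a joint law of $Z$, $S$ and $(T_a)_{a\le\tau}$ that reproduces the four observed hazards and has the following properties. First, $Z$ is independent of the other variables; the exclusion restriction is implicit in the notation. Second, future treatment does not affect the past: $\{T_a>t\}=\{T_\tau>t\}$ for $t\le a$. Third, $T_a$ has a hazard $\lambda(a,t)$ that is bounded and measurable in $(a,t)$. Hence $\lambda(0,t)=\lambda_E(t)$, and for $t<a$ the hazard $\lambda(a,t)$ equals the hazard $\lambda_C(t)$ under sustained control. The carry-over is
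\[
\gamma(a,t)=\lambda(a,t)-\lambda_E(t),\qquad a\le t .
\]

\subsection{Assumptions}

\begin{enumerate}
\item \textbf{No-current treatment value interaction}

For all $a$ and $t$, and almost all $s<a\wedge t$,
\[
P(T_a>t\mid S=s)=F(s,t)\,\frac{\Sigma(a,t)}{\Sigma(s,t)} .
\]
Postponing experimental treatment from $s$ to $a$ thus multiplies the survival of those who cross over at $s$ by the same factor as that of the whole population. With discrete visits, this says that a delay of one visit has the same multiplicative effect in patients who have not yet crossed over as in each group who have. An assumption of this kind \cite{robins94} is what gives the SNCSTM parameter its hypothetical interpretation in \cite{michiels,ying}.

\item \textbf{Nonnegative carry-over}

A late start never gives a lower hazard than an immediate start: $\lambda(a,t)\ge\lambda_E(t)$ for $a\le t$.

\item \textbf{No harm from crossover}

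A late start never gives a higher hazard than staying on control: $\lambda(a,t)\le\lambda_C(t)$ for $a\le t$.
\end{enumerate}
Assumptions 2 and 3 are population versions, on the hazard scale, of monotone treatment response \cite{manski97}. Assumption 3 is needed only for the lower bound. None of the assumptions requires crossover to be unconfounded. Under assumption 1, the SNCSTM of \cite{ying} is the boundary case $\gamma=0$ of assumption 2. The constant hazards difference model of \cite{michiels} further sets $\theta(t)=e^{\beta t}$.

\subsection{Identification}

\subsubsection{Functional of Ying and Tchetgen Tchetgen}

At the population level, the estimating equation of \cite{ying} for a time-varying effect $B(t)$ equates $E\{I(T_S>t)e^{B(S\wedge t)}\}$ to $\Sigma_E(t)$. With $\theta_\IV=e^B$, it reads
\begin{equation}
\theta_\IV(t)U(t)+\int_0^t\theta_\IV(s)\alpha(s)U(s)F(s,t)\,ds=\Sigma_E(t).\label{eq:iv}
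\end{equation}
This is a linear Volterra equation (see \cite{martinussen} for the case of a point exposure). We define the IV functional $\theta_\IV$ as its unique continuous solution, which is continuously differentiable. Where $\theta_\IV>0$, write $b=\theta_\IV'/\theta_\IV$ for the fitted hazard difference.

Although (\ref{eq:iv}) can always be solved, absence of carry-over is testable. It implies
\begin{equation}
b(t)\le\mu(t)\qquad\text{for all }t.\label{eq:test}
\end{equation}
Indeed, without carry-over the only deaths that an earlier start can prevent are those of patients still on control, and it cannot prevent more of them than occur. The restriction resembles the nonnegativity of complier densities \cite{imbens}. For a beneficial effect, $b\ge0$, we show in Appendix \ref{app:compat} that there is no other restriction. Note that $\mu$ is small when crossover follows promptly on progression and few patients die without progressing. The trials in which weighting is least reliable are therefore also prone to violate (\ref{eq:test}).

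\subsubsection{Sharp bounds}

Consider the patients who are alive and on control at time $s$. Let $q(s,t)$ be the hazard that they would have at time $t$ if they all crossed over at $s$. In Appendix \ref{app:compat} we show that, under assumption 1, this one unidentified function determines all counterfactual survival curves. Define
\begin{align}
n(s,t)&=\alpha(s)\exp\Big\{-\int_s^t(h-q)(s,u)\,du\Big\},\label{eq:n}\\
k(a,t)&=\int_0^a n(s,t)\,(h-q)(s,t)\,ds.\label{eq:k}
\end{align}
Then $\lambda(a,t)=q(a,t)+k(a,t)$ for $a\le t$, and
\begin{equation}
\theta(t)=\frac{\Sigma_E(t)}{U(t)}\exp\Big\{-\int_0^t n(s,t)\,ds\Big\}.\label{eq:theta}
\end{equation}
Here $n(\cdot,t)$ is the crossover hazard among patients who would survive to $t$ on control. The difference $h-q$ acts as a selection bias function in the sense of \cite{rrs}. The choice $q=h$ amounts to censoring at crossover, and the SNCSTM amounts to $q=\lambda_E-k$.

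Being a hazard, $q$ is nonnegative. Assumption 1 alone therefore gives
\begin{equation}
\theta(t)\le\theta_{\max}(t)=\frac{\Sigma_E(t)}{U(t)}\exp\Big\{-\int_0^t\alpha(s)F(s,t)\,ds\Big\}.\label{eq:max}
\end{equation}
This bound is attained for every observed law. It improves on the worst-case bound $\Sigma_E/U$ \cite{manski90}, which counts every crossover as a death.

Assumption 2 strengthens $q\ge0$ to $q\ge(\lambda_E-k)^+$, where $x^+=\max(x,0)$. Taking the smallest permitted $q$ everywhere need not be optimal, because a change in $q$ alters $k$, and hence the constraint, for all later crossover times. We show that it is optimal when the observed hazards are \emph{ordered}, meaning that
\begin{equation}
\lambda_E(t)\le h(s,t)\le h(s',t)\qquad\text{for } s\le s'\le t.\label{eq:order}
\end{equation}
This holds, for instance, if mortality after crossover exceeds that in the experimental arm and, at each $t$, does not increase with the time since crossover. To cover other trials as well, let
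\[
H(s,t)=\max\Big\{\lambda_E(t),\ \max_{r\le s}h(r,t)\Big\},
\]
which equals $h$ under (\ref{eq:order}). Solve
\begin{equation}
\begin{gathered}
\bar q(s,t)=\{\lambda_E(t)-\bar k(s,t)\}^+,\\
\bar n(s,t)=\alpha(s)\exp\Big\{-\int_s^t(H-\bar q)(s,u)\,du\Big\},\\
\bar k(a,t)=\int_0^a\bar n(s,t)\,(H-\bar q)(s,t)\,ds .
\end{gathered}\label{eq:system}
\end{equation}
This is a recursion in the crossover time, starting from $\bar k(0,\cdot)=0$. Let $\bar\theta$ be given by (\ref{eq:theta}) with $\bar n$ in place of $n$. In Appendix \ref{app:bounds} we prove that, for every observed law, assumptions 1--3 imply
\begin{equation}
\theta_P(t)\le\theta(t)\le\bar\theta(t).\label{eq:bounds}
\end{equation}
With ordered hazards, a single model satisfying assumptions 1 and 2 attains the whole curve $\bar\theta$. If in addition $\theta_P$ and $\bar\theta$ are nondecreasing, both bounds are attained under assumptions 1--3.

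The recursion simplifies when $h(s,t)=h(t)$ is positive, free of $s$ and at least $\lambda_E(t)$. Then $\bar\theta(0)=1$ and
\begin{equation}
\frac{\bar\theta'}{\bar\theta}=\mu+h\,\phi\left\{\frac{(1-\lambda_E/h)\Sigma_E}{U\bar\theta}\right\},\qquad
\phi(z)=\begin{cases}z-1,&z\le1,\\ \log z,&z>1.\end{cases}\label{eq:ode}
\end{equation}
The IV functional solves the same equation with $\phi(z)=z-1$ for all $z$.

\subsubsection{Bias of the instrumental variable functional}

Define weights on $\Delta$ from the observed hazards by
\begin{equation}
\frac{\partial}{\partial t}w(s,t)=h(s,t)w(s,t)+\alpha(t)w(t,t),\qquad w(s,\tau)=1.\label{eq:w}
\end{equation}
In Appendix \ref{app:bias} we show that assumption 1 implies
\begin{equation}
\theta_\IV(\tau)-\theta(\tau)=\frac1{U(\tau)}\iint_\Delta w(s,t)\,x(s,t)\,\gamma(s,t)\,ds\,dt,\label{eq:bias}
\end{equation}
where $x(s,t)=\alpha(s)U(s)F(s,t)\Sigma_E(t)/\Sigma(s,t)>0$. The bias is a weighted total of the carry-over, divided by the probability of being alive and on control.

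With ordered hazards the weights are positive, and $\bar\theta(\tau)\le\theta_\IV(\tau)$. There are then two possibilities. If the data are compatible with absence of carry-over, as when $0\le b\le\mu$, then $\theta_\IV=\bar\theta$: the IV analysis reports the largest effect that assumptions 1 and 2 allow. Otherwise $\theta_\IV(\tau)>\bar\theta(\tau)$, and it reports an effect that they exclude.

It may seem evident that giving switchers the full benefit of treatment must maximize the correction, but this is false in general. For $h>0$ and $0<b<\mu$, we show that $\theta_\IV(\tau)$ is an upper bound under assumptions 1--3 if and only if $w\ge0$. Negative weights can arise when early switchers have a much worse prognosis than late ones, even if the constant hazards difference model fits the data exactly.

\subsubsection{One-step estimator}

Suppose that the hypothetical risk ratio really equals $e^{\beta_0t}$, so that the target of \cite{michiels} is well defined, but that there is positive carry-over. In Appendix \ref{app:onestep} we evaluate their population estimating function without covariates. Its only root exceeds $\beta_0$, and so does the one-step update from any starting value. This needs no ordering of the hazards, and it happens although both working models are correct.

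\section{Numerical illustration}
\label{sec:ill}

\subsection{Methods}

We consider a stylized trial in which control patients cross over at progression and nobody dies before progression. Progression has a yearly hazard of $\alpha=0.6$ in the control arm and $\alpha_E=0.15$ in the experimental arm. After progression the death hazard is $h=0.2$ in both arms. We use this description only to specify the observed data. Their hazards are ordered, with $\mu=0$. Writing $\delta=\alpha-\alpha_E$, we find in Appendix \ref{app:ill} that
\begin{equation}
\bar\theta(t)=\exp\Big\{\delta\Big(t-\frac{1-e^{-ht}}h\Big)\Big\},\qquad
\theta_\IV(t)=\frac{he^{\delta t}+\delta e^{-ht}}{h+\delta},\label{eq:example}
\end{equation}
and that both bounds in (\ref{eq:bounds}) are attained.

\subsection{Results}

Table \ref{tab} gives the risk ratios. Five-year survival is 79\% in the experimental arm and 53\% in the control arm. Under assumptions 1--3, five-year survival without crossover lies between 34\% and 53\%, whereas the worst-case lower limit is 5\%. The IV analysis returns 25\%. Since $\theta_\IV$ exceeds even $\theta_{\max}$, no pattern of carry-over, of either sign, reconciles this value with assumption 1.

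\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
 & 1 year & 2.5 years & 5 years\\
\midrule
Treatment policy ratio and lower bound, $\theta_P$ & 1.035 & 1.165 & 1.491\\
Upper bound under assumptions 1--3, $\bar\theta$ & 1.043 & 1.271 & 2.288\\
Upper bound under assumption 1, $\theta_{\max}$ & 1.044 & 1.280 & 2.369\\
IV functional, $\theta_\IV$ & 1.049 & 1.368 & 3.174\\
Worst-case upper bound, $\Sigma_E/U$ & 1.798 & 4.166 & 15.784\\
\bottomrule
\end{tabular}
\caption{Population values of the survival risk ratios in the stylized trial.}
\label{tab}
\end{table}

\section{Discussion}

Using randomization as an instrument removes the need to measure the reasons for crossover. It still involves an extrapolation, namely about how quickly a late start makes up for lost time. With ordered hazards, the SNCSTM resolves this in the way most favorable to the experimental treatment. Its result can then be read as an upper bound under much weaker assumptions than it was derived from. By Bonferroni's inequality, a lower 97.5\% confidence limit for $\theta_P(\tau)$ and an upper 97.5\% limit for $\theta_\IV(\tau)$ form a 95\% interval for $\theta(\tau)$ under assumptions 1--3. We recommend reporting both ends, and comparing the fitted hazard difference with the death hazard before crossover. When (\ref{eq:test}) fails, $\bar\theta$ is the better upper end.

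Our results have limitations. Assumption 1 remains strong, and assumption 2 can fail if control treatment removes frail patients early. When the hazards are not ordered, $\bar\theta$ is valid but we have not shown it to be sharp. Sharpness also uses continuously distributed crossover times, and the model attaining the lower bound ascribes the whole effect to the treatment received at the outset. Finally, we have studied identification only. Inference for $\bar\theta$ must deal with the positive part in (\ref{eq:system}), and we have not analyzed patient-level data.

\newpage
\begin{appendices}

\section{Models compatible with the observed data}
\label{app:compat}

\begin{theorem}\label{th:compat}
Consider models that satisfy assumption 1.
\begin{enumerate}
\item[(a)] Every such model has $\theta\le\theta_{\max}$, and one of them has $\theta=\theta_{\max}$ on $[0,\tau]$.
\item[(b)] If such a model has $\gamma=0$, then $\theta=\theta_\IV$ and (\ref{eq:test}) holds. Conversely, if $\theta_\IV$ is nondecreasing and (\ref{eq:test}) holds, there is such a model with $\gamma=0$.
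\end{enumerate}
\end{theorem}

The proof rests on two lemmas. Call a bounded measurable function $\lambda$ on $[0,\tau]^2$ an \emph{array} if $\lambda(0,t)=\lambda_E(t)$ and, for some function $\lambda_C$, $\lambda(a,t)=\lambda_C(t)$ whenever $t<a$. An array defines $\Sigma(a,t)=\exp\{-\int_0^t\lambda(a,u)du\}$, and hence $\Sigma_C$, $\theta$ and $\gamma$. On $\Delta$, put
\[
\xi(s,t)=\frac{\alpha(s)U(s)F(s,t)}{\Sigma(s,t)},\qquad v(a,t)=1-\int_0^a\xi(s,t)\,ds,\qquad Q=\Sigma v .
\]

\begin{lem}\label{lem:real}
In a model satisfying assumption 1, $Q(a,t)=P(T_a>t,S>a)$ for $a\le t$, $a<\tau$, and
\begin{equation}
v(t,t)=U(t)/\Sigma_C(t)\qquad\text{for all }t.\label{eq:moment}
\end{equation}
Conversely, suppose that an array satisfies (\ref{eq:moment}), that each $Q(a,\cdot)$ is nonincreasing on $[a,\tau]$, and that
\begin{equation}
\lambda(s,t)-\lambda(a,t)\le h(s,t)\qquad\text{for }0<s<a\wedge t.\label{eq:later}
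\end{equation}
Then it is the array of a model satisfying assumption 1.
\end{lem}

\noindent\textbf{Proof}

\noindent Integrating assumption 1 against the density of $S$ gives $P(T_a>t,S\le a)=\Sigma(a,t)\int_0^a\xi(s,t)ds$, which is the first claim. For $t<\tau$ we have $P(T_t>t,S>t)=P(T_S>t,S>t)=U(t)$ and $\Sigma(t,t)=\Sigma_C(t)$. This gives (\ref{eq:moment}), which extends to $t=\tau$ by continuity.

For the converse, set all survival times beyond $\tau$ to $\infty$. For $0<s<a$ and $t\ge s$, let $F_a(s,t)=F(s,t)\Sigma(a,t)/\Sigma(s,t)$. This function equals 1 at $t=s$, is nonincreasing in $t$ by (\ref{eq:later}), and equals $F_\tau(s,t)$ for $t\le a$.

Draw $(S,T)$ from the law of the control arm. If $S=\tau$, set $T_\tau=T$. Otherwise draw $T_\tau>S$ with survival function $F_\tau(S,\cdot)$. For $a<\tau$, set $T_a=T_\tau$ if $T_\tau\le a$. If $T_\tau>a$, set $T_a=T$ when $S=a$, and otherwise draw $T_a>a$ with survival function
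\[
\frac{F_a(S,t)}{F_a(S,a)}\quad\text{if }S<a,\qquad\qquad \frac{Q(a,t)}{Q(a,a)}\quad\text{if }S>a .
\]
Here $Q>0$, since $v(a,t)\ge v(t,t)>0$. The draws for all $a<\tau$ can be made by quantile transforms of one further independent uniform variable. Draw $Z$ independently.

By construction $T_S=T$, and $\{T_a>t\}=\{T_\tau>t\}$ for $t\le a$. Also $P(T_a>t\mid S=s)=F_a(s,t)$ for $s<a$. By (\ref{eq:moment}),
\[
P(T_\tau>t)=U(t)+\Sigma_C(t)\{1-v(t,t)\}=\Sigma_C(t).
\]
For $t\ge a$, we use $P(T_\tau>a,S>a)=U(a)=Q(a,a)$ to get
\[
P(T_a>t)=\Sigma(a,t)\{1-v(a,t)\}+Q(a,t)=\Sigma(a,t).
\]
So $T_a$ has hazard $\lambda(a,\cdot)$, the experimental arm is reproduced, and assumption 1 holds.\qedwhite

\medskip
For an array satisfying (\ref{eq:moment}), $v$ is bounded away from zero. We may then define the bounded functions
\begin{equation}
n=\frac{\xi}{v},\qquad k(a,t)=\frac1{v(a,t)}\int_0^a\xi(s,t)(h-\lambda)(s,t)\,ds,\qquad q=\lambda-k,\label{eq:defs}
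\end{equation}
and $\ell(a,t)=\int_0^an(s,t)\,ds=-\log v(a,t)$. Derivatives of Lipschitz functions are understood almost everywhere.

\begin{lem}\label{lem:param}
For an array satisfying (\ref{eq:moment}), $q=-\partial_t\log Q$, equations (\ref{eq:n})--(\ref{eq:theta}) hold, and
\begin{equation}
\ell(a,t)=\int_0^a\alpha(s)\,ds-\int_0^tk(a\wedge u,u)\,du.\label{eq:ell}
\end{equation}
Conversely, take any bounded measurable $q$ on $\Delta$ and define $n$ and $k$ by (\ref{eq:n}) and (\ref{eq:k}). The array with $\lambda(a,t)=(q+k)(a,t)$ for $0<a\le t$ and $\lambda_C(t)=\mu(t)+k(t,t)$ satisfies (\ref{eq:moment}), and (\ref{eq:defs}) returns the given $n$, $k$ and $q$ for $a>0$.
\end{lem}

\noindent\textbf{Proof}

\noindent From $\partial_t\log\xi=\lambda-h$ we get $\partial_t\log v=k$. Hence $-\partial_t\log Q=\lambda-k=q$ and $\partial_t\log n=q-h$. By (\ref{eq:moment}), $n(s,s)=\alpha(s)$, which gives (\ref{eq:n}). Next, $k(0,t)=0$ and $\partial_ak=nk+n(h-\lambda)=n(h-q)$, which gives (\ref{eq:k}). Equation (\ref{eq:theta}) is (\ref{eq:moment}) with $v=e^{-\ell}$. Finally, (\ref{eq:n}) implies
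\[
n(s,t)=\alpha(s)-\int_s^tn(s,u)(h-q)(s,u)\,du .
\]
Integrating over $s\le a$ and exchanging the integrals gives (\ref{eq:ell}).

For the converse, let $\ell(a,t)=\int_0^an(s,t)ds$ and $v^*=e^{-\ell}$. The derivation of (\ref{eq:ell}) used only (\ref{eq:n}) and (\ref{eq:k}), so it still applies. It shows that $v^*(t,t)=U(t)/\Sigma_C(t)$ and $\partial_t\log v^*=k$. For $s>0$, the function $(nv^*)(s,\cdot)$ thus starts at $\alpha(s)U(s)/\Sigma_C(s)$ and has logarithmic derivative $q-h+k=\lambda-h$. Therefore $nv^*=\xi$. Integration over $s$ gives $v^*=v$, and hence (\ref{eq:moment}). Lastly, $\partial_a(vk)=\xi(h-q-k)=\xi(h-\lambda)$, so $k$ agrees with (\ref{eq:defs}).\qedwhite

\medskip
\noindent\textbf{Proof of Theorem \ref{th:compat}}

\noindent (a) By the two lemmas, $q\ge0$ almost everywhere. So $n(s,t)\ge\alpha(s)F(s,t)$, and (\ref{eq:theta}) gives the bound. Now take $q=0$ in Lemma \ref{lem:param}. Then $Q(a,\cdot)$ is constant for $a>0$, and $Q(0,\cdot)=\Sigma_E$. Moreover $\lambda(a,t)$ is nondecreasing in $a\in(0,\tau]$, so (\ref{eq:later}) holds. Lemma \ref{lem:real} supplies a model, and it has $\theta=\theta_{\max}$.

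(b) For any array, put $y=\theta U$ and $x(s,t)=\Sigma_E(t)\xi(s,t)$. Multiplying (\ref{eq:moment}) by $\Sigma_E(t)$ turns it into
\begin{equation}
y(t)+\int_0^tx(s,t)\,ds=\Sigma_E(t),\quad\text{with}\quad x(s,t)=\alpha(s)y(s)F(s,t)e^{\int_s^t\gamma(s,u)du}.\label{eq:xy}
\end{equation}
For $\gamma=0$ this is (\ref{eq:iv}), so $\theta=\theta_\IV$. In that case $\theta(a)Q(a,t)=y(t)+\int_a^tx(s,t)ds$ and $y'=(b-\alpha-\mu)y$. It follows that
\begin{equation}
q(a,t)=\frac{\{\mu(t)-b(t)\}y(t)+\int_a^th(s,t)x(s,t)\,ds}{y(t)+\int_a^tx(s,t)\,ds}.\label{eq:qiv}
\end{equation}
This function is continuous and equals $\mu-b$ on the diagonal. It is therefore nonnegative if and only if (\ref{eq:test}) holds, which proves necessity. For sufficiency, apply Lemma \ref{lem:real} to the array with $\gamma=0$ and $\lambda_C=\lambda_E+b$. It satisfies (\ref{eq:later}) because $b\ge0$.\qedwhite

\section{Sharp bounds}
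\label{app:bounds}

\begin{theorem}\label{th:bounds}
\leavevmode
\begin{enumerate}
\item[(a)] Assumptions 1 and 2 imply $\theta\le\bar\theta$ on $[0,\tau]$. Assumptions 1 and 3 imply $\theta\ge\theta_P$.
\item[(b)] If the hazards are ordered, some model satisfying assumptions 1 and 2 has $\theta=\bar\theta$ on $[0,\tau]$. It also satisfies assumption 3 if $\bar\theta$ is nondecreasing.
\item[(c)] If $\theta_P$ is nondecreasing, some model satisfying assumptions 1--3 has $\theta=\theta_P$ on $[0,\tau]$.
\end{enumerate}
\end{theorem}

We begin by showing that $\bar\theta$ is well defined. Let $\|\cdot\|$ be the supremum norm.

\begin{lem}\label{lem:exist}
System (\ref{eq:system}) has exactly one solution with $\bar k$ continuous and nonnegative. It satisfies $0\le\bar q\le\lambda_E$, and $\bar k(a,t)$ is nondecreasing in $a$.
\end{lem}

\noindent\textbf{Proof}

\noindent Insert a continuous $\kappa\ge0$ for $\bar k$ in the first line of (\ref{eq:system}), and let $\Phi\kappa$ be the result of the third line. Then $0\le\bar q\le\lambda_E\le H$ and $0<\bar n\le\alpha$. So $\Phi\kappa$ is continuous, nonnegative and nondecreasing in $a$. The positive part, and the exponential on $(-\infty,0]$, are 1-Lipschitz. Hence
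\[
\sup_{t\ge a}|\Phi\kappa_1-\Phi\kappa_2|(a,t)\le c\int_0^a\sup_{t\ge s}|\kappa_1-\kappa_2|(s,t)\,ds,\qquad c=\|\alpha\|(1+\tau\|H\|).
\]
The $j$th iterate of $\Phi$ thus has Lipschitz constant at most $(c\tau)^j/j!$. It is a contraction for large $j$, so $\Phi$ has a unique fixed point.\qedwhite

\medskip
Let $\bar\ell(a,t)=\int_0^a\bar n(s,t)ds$. As before, $\bar\ell$ and $\bar k$ satisfy (\ref{eq:ell}). The next lemma is the main step. Its proof compares a model with (\ref{eq:system}) at equal values of the cumulative crossover hazard, instead of at equal crossover times.

\begin{lem}\label{lem:compare}
Take a model satisfying assumptions 1 and 2, and let $R(t)=\max_{a\le t}(\bar\ell-\ell)(a,t)\ge0$. For almost every $t$, and all $a\le t$ with $\bar\ell(a,t)\ge\ell(a,t)$,
\[
k(a,t)-\bar k(a,t)\le\|H\|\,R(t).
\]
\end{lem}

\noindent\textbf{Proof}

\noindent We have $q\ge0$ almost everywhere, and $q+k=\lambda\ge\lambda_E$. By Fubini's theorem, almost every $t$ is such that $q\ge(\lambda_E-k)^+$ for almost every $a$. Fix such a $t>0$ and drop it from the notation.

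Since $n$ and $\bar n$ are bounded away from zero and infinity, $\ell$ and $\bar\ell$ are increasing and bi-Lipschitz on $[0,t]$. Let $\sigma$ and $\bar\sigma$ be their inverses, and put $K=k\circ\sigma$ and $\bar K=\bar k\circ\bar\sigma$. By (\ref{eq:k}), (\ref{eq:system}) and $h\le H$, we have $K(0)=\bar K(0)=0$ and
\begin{align}
K'(z)&\le H\{\sigma(z)\}-\{\lambda_E-K(z)\}^+,\nonumber\\
\bar K'(z)&=H\{\bar\sigma(z)\}-\{\lambda_E-\bar K(z)\}^+.\label{eq:K}
\end{align}
For $z>\bar\ell(t)$, set $\bar\sigma(z)=t$ and continue $\bar K$ as the solution of (\ref{eq:K}). Because $H\ge\lambda_E$, we have $\bar K\ge0$ and $0\le\bar K'\le\|H\|$ throughout.

By the definition of $R$, $\bar\ell\{\sigma(z)\}\le z+R$, and so $\sigma(z)\le\bar\sigma(z+R)$. As $H$ is nondecreasing, $J(z)=\bar K(z+R)$ satisfies
\[
J'(z)\ge H\{\sigma(z)\}-\{\lambda_E-J(z)\}^+,\qquad J(0)\ge0 .
\]
Thus $(K-J)'\le(K-J)^+$ and $(K-J)(0)\le0$. Gronwall's inequality gives $K\le J$. If $\ell(a)\le\bar\ell(a)$, we conclude that
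\[
k(a)=K\{\ell(a)\}\le\bar K\{\ell(a)+R\}\le\bar K\{\bar\ell(a)+R\}\le\bar k(a)+\|H\|R .
\]
\qedwhite

\medskip
\noindent\textbf{Proof of Theorem \ref{th:bounds}}

\noindent (a) Fix $a$ and let $f(t)=(\bar\ell-\ell)(a\wedge t,t)$. By (\ref{eq:ell}),
\[
f(t)=\int_0^t(k-\bar k)(a\wedge u,u)\,du .
\]
Lemma \ref{lem:compare} gives $f'\le\|H\|R$ almost everywhere on $\{f\ge0\}$. Hence $f(t)^+\le\|H\|\int_0^tR(u)du$. Maximizing over $a\le t$ yields $R(t)\le\|H\|\int_0^tR(u)du$, so $R=0$ by Gronwall's inequality. In particular $\ell(t,t)\ge\bar\ell(t,t)$, and (\ref{eq:theta}) gives $\theta\le\bar\theta$.

Assumption 3 implies $\Sigma(s,t)\ge\Sigma_C(t)$. By (\ref{eq:moment}),
\[
1=\frac{U(t)}{\Sigma_C(t)}+\int_0^t\xi(s,t)\,ds\le\frac{\Sigma_P(t)}{\Sigma_C(t)},
\]
which is the lower bound.

(b) Now $H=h$. Lemma \ref{lem:param} with $q=\bar q$ gives an array that satisfies (\ref{eq:moment}) and has $\theta=\bar\theta$, namely
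\[
\lambda(a,t)=\max\{\lambda_E(t),\bar k(a,t)\}\quad(a\le t),\qquad\lambda_C(t)=\mu(t)+\bar k(t,t).
\]
Each $Q(a,\cdot)$ is nonincreasing, since $\bar q\ge0$. For $s<a\le t$, the left side of (\ref{eq:later}) is at most 0 by Lemma \ref{lem:exist}. For $s<t<a$, it equals
\[
\bar q(s,t)+\bar k(s,t)-\bar k(t,t)-\mu(t)\le\lambda_E(t)\le h(s,t).
\]
Lemma \ref{lem:real} therefore supplies a model, which clearly satisfies assumption 2. If $\bar\theta$ is nondecreasing, then $\lambda_C\ge\lambda_E$. Together with $\lambda_C(t)\ge\bar k(a,t)$, this gives assumption 3.

(c) For every $a>0$, let $\lambda(a,\cdot)$ be the hazard of $\Sigma_P$. Then (\ref{eq:moment}) and (\ref{eq:later}) are immediate. For $0<a<\tau$, $Q(a,t)=P(T_S>t,S>a)$ is nonincreasing in $t$, and $Q(0,\cdot)=\Sigma_E$. So Lemma \ref{lem:real} applies. Assumption 3 holds, and assumption 2 holds, because $\lambda(a,\cdot)=\lambda_C\ge\lambda_E$ for $a>0$ when $\theta_P$ is nondecreasing.\qedwhite

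\medskip
\noindent\textbf{Proof of (\ref{eq:ode})}

\noindent When $H=h(t)$, the solution of (\ref{eq:K}) is $\bar K(z)=\lambda_E+h\,\phi\{(1-\lambda_E/h)e^z\}$, as differentiation confirms. Insert $z=\bar\ell(t,t)$, for which $e^z=\Sigma_E/(U\bar\theta)$, and use $\bar\theta'/\bar\theta=\mu+\bar k(t,t)-\lambda_E$. For the IV functional, differentiating (\ref{eq:iv}) gives $y'=-\lambda_E\Sigma_E-\alpha y+h(\Sigma_E-y)$ with $y=\theta_\IV U$. This is (\ref{eq:ode}) with $\phi(z)=z-1$.\qedwhite

\section{Bias of the instrumental variable functional}
\label{app:bias}

Equation (\ref{eq:w}) is equivalent to
\[
F(s,t)w(s,t)=F(s,\tau)-\int_t^\tau\alpha(u)w(u,u)F(s,u)\,du .
\]
Setting $s=t$ gives a linear Volterra equation for the diagonal. So there is exactly one continuous solution $w$.

\begin{theorem}\label{th:bias}
\leavevmode
\begin{enumerate}
\item[(a)] Assumption 1 implies (\ref{eq:bias}).
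\item[(b)] If the hazards are ordered, then $w>0$ and $\bar\theta(\tau)\le\theta_\IV(\tau)$. Equality holds if and only if some model satisfying assumption 1 has $\gamma=0$, and then $\bar\theta=\theta_\IV$ on $[0,\tau]$.
\item[(c)] Suppose that $h>0$, $\theta_\IV>0$ and $0<b<\mu$ everywhere. Then $\theta(\tau)\le\theta_\IV(\tau)$ in all models satisfying assumptions 1--3 if and only if $w\ge0$ on $\Delta$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof}

\noindent (a) Let $x$ and $y$ be as in (\ref{eq:xy}). Put $y_\IV=\theta_\IV U$ and $d(s,t)=x(s,t)-\alpha(s)y_\IV(s)F(s,t)$. Comparing (\ref{eq:xy}) with (\ref{eq:iv}) gives
\[
\int_0^td(s,t)\,ds=y_\IV(t)-y(t),\qquad d(t,t)=-\alpha(t)\int_0^td(s,t)\,ds,
\]
and $\partial_td=\gamma x-hd$. By (\ref{eq:w}),
\begin{align*}
\frac{\partial}{\partial t}\int_0^t(wd)(s,t)\,ds&=w(t,t)d(t,t)+\int_0^t\big\{\alpha(t)w(t,t)d(s,t)+(w\gamma x)(s,t)\big\}\,ds\\
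&=\int_0^t(w\gamma x)(s,t)\,ds .
\end{align*}
Integrate over $[0,\tau]$ and use $w(s,\tau)=1$.

(b) Suppose that $w$ is not positive everywhere. Let $t_0<\tau$ be the largest $t$ for which $w(s,t)\le0$ for some $s\le t$. For $s\le s'$, the difference $g=w(s,\cdot)-w(s',\cdot)$ satisfies $g(\tau)=0$ and, for $t>\max(s',t_0)$,
\[
g'(t)=h(s,t)g(t)-\{h(s',t)-h(s,t)\}w(s',t)\le h(s,t)g(t).
\]
So $F(s,t)g(t)$ is nonincreasing and ends at 0, whence $g\ge0$ on this range. By continuity, $w(t,t)\le w(s,t)$ for $t>t_0$. Then (\ref{eq:w}) gives $\partial_tw\le(h+\alpha)w$ for $t>t_0$. Hence $w(s,t_0)\ge\exp\{-\tau(\|h\|+\|\alpha\|)\}$ for all $s\le t_0$, a contradiction.

Now apply (a) to the model of Theorem \ref{th:bounds}(b), whose carry-over is continuous and nonnegative. We obtain $\bar\theta(\tau)\le\theta_\IV(\tau)$. Equality forces that model to have $\gamma=0$, and then $\bar\theta=\theta_\IV$ by Theorem \ref{th:compat}(b). Conversely, a model with $\gamma=0$ satisfies assumption 2, so that $\theta_\IV\le\bar\theta$ by Theorem \ref{th:bounds}(a).

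(c) Sufficiency follows from (a). For necessity, suppose that $w$ takes a negative value. Choose a continuous $\psi\ge0$, not identically zero, supported in the part of the interior of $\Delta$ where $w<0$. Let $y_\epsilon$ solve (\ref{eq:xy}) with $\gamma=\epsilon\psi$. As $\epsilon\downarrow0$, the kernel of this Volterra equation and its $t$-derivative converge uniformly to those for $\gamma=0$. So $y_\epsilon\to y_\IV$ uniformly by Gronwall's inequality, and $y_\epsilon'\to y_\IV'$ uniformly by differentiating the equation. For small $\epsilon$ we thus have $y_\epsilon>0$, and $b_\epsilon=\{\log(y_\epsilon/U)\}'$ tends to $b$ uniformly.

The array with $\gamma=\epsilon\psi$ and $\lambda_C=\lambda_E+b_\epsilon$ satisfies (\ref{eq:moment}). By (\ref{eq:defs}), its function $q$ converges uniformly to (\ref{eq:qiv}), which is bounded away from zero. For small $\epsilon$ we therefore have $q>0$ and $\epsilon\|\psi\|\le\min(\inf b_\epsilon,\inf h)$. The last inequality gives (\ref{eq:later}) and assumption 3. Lemma \ref{lem:real} supplies a model satisfying assumptions 1--3, and it has $\theta(\tau)>\theta_\IV(\tau)$ by (a).\qedwhite

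\medskip
To see that negative weights occur, take $\tau=1$, $\alpha=3$, $\mu=1$ and $h(s,t)=\max(4-6s,1)$. Define $\Sigma_E$ by (\ref{eq:iv}) with $\theta_\IV(t)=e^{t/2}$. This is a survival curve, since $-\Sigma_E'$ is the numerator of (\ref{eq:qiv}) at $a=0$, which is positive. The constant hazards difference model then fits exactly, with $0<b=1/2<\mu$. For $t\ge1/2$, substitution in (\ref{eq:w}) shows that
\[
w(s,t)=e^{-4(1-t)}\quad(s\ge1/2),\qquad w(0,t)=(3t-2)e^{-4(1-t)} .
\]
Hence $w(0,1/2)<0$.

\section{One-step estimator}
\label{app:onestep}

Let $C$ be the censoring time, $N$ and $Y$ the observed counting and at-risk processes, $D(t)=ZI(t<S)$, $A(t)=\int_0^tD(s)ds$ and $\pi=P(Z=1)\in(0,1)$. Without covariates, and with both nuisance functions at their population values, the estimating function of \cite{michiels} has mean
\[
\Psi(\beta)=E\int_0^\tau\{Z-p_\beta(t)\}e^{\beta A(t)}\big[dN(t)-Y(t)\{\beta D(t)+\lambda_E(t)\}dt\big],
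\]
where $p_\beta(t)=E\{ZY(t)e^{\beta A(t)}\}/E\{Y(t)e^{\beta A(t)}\}$.

\begin{theorem}\label{th:onestep}
The function $\Psi$ is concave and strictly decreasing, with a unique root $\beta^*$. Every Newton update $\beta-\Psi(\beta)/\Psi'(\beta)$ is at least $\beta^*$. If assumptions 1 and 2 hold and $\theta(t)=e^{\beta_0t}$, then $\beta^*\ge\beta_0$, strictly unless $\gamma=0$ almost everywhere.
\end{theorem}

\noindent\textbf{Proof}

\noindent Let $M_\beta(t)=E\{I(T_S>t)e^{\beta(S\wedge t)}\}$, $r_\beta=M_\beta/\Sigma_E$ and $G(t)=P(C\ge t)$. Then $1-p_\beta=(1-\pi)/(1-\pi+\pi r_\beta)$. The experimental arm contributes zero to $\Psi$, because its hazard is $\lambda_E$. The control arm contributes
\[
\int_0^\tau\pi(1-p_\beta)G\,(-M_\beta'-\lambda_EM_\beta)\,dt=-(1-\pi)\int_0^\tau G\Sigma_E\,\partial_t\log(1-\pi+\pi r_\beta)\,dt .
\]
Since $r_\beta(0)=1$, integration by parts gives
\[
\Psi(\beta)=-(1-\pi)\,E\log\{1-\pi+\pi r_\beta(W)\},\qquad W=T_0\wedge C\wedge\tau .
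\]
For $W>0$, the argument of the logarithm is a positive mixture of exponentials in $\beta$, and hence log-convex. It has a positive derivative and increases from $1-\pi$ to $\infty$. This proves the first claim. A concave function lies below its tangents, so $\Psi\le0$ at every Newton update, which proves the second.

If $\theta(t)=e^{\beta_0t}$ and $\gamma\ge0$, then (\ref{eq:xy}) shows that $r_{\beta_0}\le1$, with $r_{\beta_0}(\tau)<1$ unless $\gamma=0$ almost everywhere. Since $P(W=\tau)>0$, we get $\Psi(\beta_0)\ge0$, with strict inequality under the same condition.\qedwhite

\section{Numerical illustration}
\label{app:ill}

In the trial of section \ref{sec:ill}, an arm with progression hazard $\rho$ has survival curve $(\rho e^{-ht}-he^{-\rho t})/(\rho-h)$. Its death hazard is $h\{1-m_\rho(t)\}$, where
\[
m_\rho(t)=\Big\{1+\int_0^t\rho e^{(\rho-h)u}du\Big\}^{-1}
\]
is the fraction of survivors who have not progressed. Hence $\lambda_E\le h$, and the hazards are ordered. As $m_\rho$ decreases in $\rho$, $\theta_P$ is nondecreasing.

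Further, $(1-\lambda_E/h)\Sigma_E=e^{-\alpha_Et}$ and $U=e^{-\alpha t}$, so the argument of $\phi$ in (\ref{eq:ode}) is $e^{\delta t}/\bar\theta$. The first function in (\ref{eq:example}) is at most $e^{\delta t}$ and satisfies $(\log\bar\theta)'=h(\delta t-\log\bar\theta)\ge0$. It therefore solves (\ref{eq:ode}) and is nondecreasing. The second satisfies $\theta_\IV'=h(e^{\delta t}-\theta_\IV)$, as required. Theorem \ref{th:bounds} now shows that both bounds are attained.

\end{appendices}

\end{document}
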